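# Rate-optimal identification-robust confidence sets for the LATE with high-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma (2023) showed that an orthogonalized Anderson–Rubin test for the local average treatment effect (LATE) has uniformly correct asymptotic size with high-dimensional covariates. We construct a screened version of that test. It is uniformly valid on a larger class of laws, it agrees asymptotically with Ma's test in Ma's setting, and its confidence set can shrink to a point when the complier share is far below $N^{-1/2}$. We also determine the best possible length. In a sparse model of complexity $d=s\log p$ with at least $d^{3/2}$ expected compliers, our upper and lower bounds match up to constants. Learning where the compliers are costs a factor of at most $d^{1/4}$, and this factor can be necessary. There is no such cost if the first-stage odds ratio is constant.

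## 1 Introduction

We construct a screened Anderson–Rubin (AR) test for the LATE, prove that it is uniformly valid, and show that the resulting confidence set has length of optimal order. The procedure uses outcomes only in a learned region of the covariate space and bounds the contribution of the compliers outside that region. The target remains the LATE of all compliers.

Let $N$ be the sample size and $B$ the complier share. The orthogonalized AR test of Ma (2023) keeps its size however small $B$ is. Its noncentrality parameter is of order $NB^2$, so it resolves the LATE to within $1/(B\sqrt N)$ and has trivial power when $B\sqrt N\to0$. The same paper calls the regime $B=O(N^{-1/2})$ weakly identified.

That description is accurate when treatment probabilities stay away from zero and one, as Ma assumes. With rich covariates, however, $B$ may be small because the covariates nearly determine treatment for most units. We show that two further quantities then matter:

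$$
U=\sqrt{V/N},\qquad K=\inf_S\Big\{\sqrt{P(X\in S)/N}+P(\text{complier},\,X\notin S)\Big\}.
$$

Here $V$, defined in Section 2.1, has the order of $E[\operatorname{Var}(D\mid X)]$. The quantity $U$ is the noise level of the first stage. The quantity $K$ is small when most compliers lie in a small set of covariate values. For $d\ge0$ put

$$
\omega_d(B,U,K)=\min\Big\{1,\ \frac1{B\sqrt N},\ \frac{U+K+d^{1/4}\sqrt{UK}}{B}\Big\}. \tag{1.1}
$$

Suppose that the nuisance functions can be estimated with squared error $d/N$, where $d=o(\sqrt N)$. We prove three results.

1. **Size.** The screened test is uniformly valid without overlap in the treatment probabilities and without a lower bound on the variance of the score. Where both conditions hold, it is asymptotically equivalent to the orthogonalized AR test.
2. **Length.** Its confidence set has length of order $\omega_d$, up to a remainder that is negligible for bounded outcomes when $NB\ge d^{3/2}$. The procedure does not know $B$, $U$ or $K$. Under Ma's logit first stage, $\omega_d$ improves to $\omega_0$.
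3. **Optimality.** No uniformly valid set beats $\omega_0$ at any law with nondegenerate bounded outcomes. In the sparse model, none beats $\omega_d$ in the worst case for given $(B,U,K)$.

For example, there are logit first stages with $B\asymp N^{-1/2}$ for which the AR set does not shrink, while ours has length $O_P(N^{-1/4}\sqrt{\log N})$.

### 1.1 Relations to the Literature

The closest work is Ma (2023). It combines test inversion (Anderson and Rubin, 1949) with the doubly robust score (Tan, 2006; Chernozhukov et al., 2018) for the estimand of Imbens and Angrist (1994). Smucler, Robins and Rotnitzky (2025) study how far this construction extends. Smucler, Lanni and Masip (2025) show that, at a fixed law, the resulting set is asymptotically no longer than Wald intervals based on regular estimators. Meng (2026) and Yu (2026) study related AR procedures with machine-learned components. Our optimality question is different: the law may drift with $N$, and every uniformly valid set is a competitor.

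A second literature weights or selects observations by predicted compliance. It includes Joffe and Brensinger (2003), Huntington-Klein (2020), Coussens and Spiess (2021), Abadie, Gu and Shen (2024), and Hazard and Löwe. Coussens and Spiess note that observing compliance would reduce the variance from order $1/(NB^2)$ to order $1/(NB)$. With heterogeneous effects, such methods generally change the estimand or restrict the heterogeneity. Kennedy, Balakrishnan and G'Sell (2020) introduced instrument sharpness and argued that a weak instrument can be informative if compliers are predictable. The quantity $K$ is a measure of the same kind, adapted to inference on the overall LATE.

Bounding the contribution of a discarded subpopulation goes back to Manski (1990). Susmann, McClean and Díaz (2025) use this device for average treatment effects with poor overlap. Trading worst-case bias against variance follows Donoho (1994) and Armstrong and Kolesár (2018). Law-by-law benchmarks for length appear in Cai, Low and Xia (2013). Mathematically, $K$ is a Peetre $K$-functional, and Lemma A.1 is a standard fact about such functionals (see Holmstedt, 1970). Our minimax bound uses the second-moment method, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). To our knowledge, the rate (1.1) and the construction that shows its necessity are new.

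Finally, Wang and Shah (2020) and Liu, Wang and Wang (2023) weaken the sparsity needed for root-$N$ estimation. We keep the usual product-rate condition.

### 1.2 Outline

Section 2 describes the procedure and Section 3 states the results. Section 4 gives three analytical illustrations, and Section 5 concludes. Appendix A contains lemmas and Appendix B the main proofs.

## 2 Overview

### 2.1 Notation and Target Parameter

We observe $N$ independent copies of $W=(Y,D,Z,X)$, with binary treatment $D$, binary instrument $Z$ and covariates $X\in\mathbb R^p$. The law $P$ and the dimension $p$ may depend on $N$. Write

$$
\pi(x)=P(Z=1\mid X=x),\quad m_z(x)=E[D\mid Z=z,X=x],\quad g_z(x)=E[Y\mid Z=z,X=x],
$$

and define

$$
c=m_1-m_0,\qquad v=m_1(1-m_0)+m_0(1-m_1),\qquad B=E[c],\qquad V=E[v].
$$

We omit the argument $X$ and write $P(S)$ for $P(X\in S)$. Under the assumptions below, $c$ is the conditional probability of being a complier, and the LATE is $\theta_P=E[g_1-g_0]/B$. Note that

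$$
v=c+2m_0(1-m_1),\qquad \min(m_z,1-m_z)\le v\le1. \tag{2.1}
$$

The second statement holds because $v$ is a convex combination of $m_z$ and $1-m_z$. Set

$$
J(S)=\sqrt{P(S)/N}+E[c\,1_{S^c}],\qquad K=\inf_SJ(S),\qquad U=\sqrt{V/N}.
$$

We write $\omega_d(P)$ for (1.1) evaluated at these quantities.

The $L^q(P)$ norm is $\|\cdot\|_q$. For a pair $f=(f_0,f_1)$, let $\|f\|=\|f_0\|_2+\|f_1\|_2$. Expectations and norms involving fitted functions treat the fit as fixed. The logistic function is $\Lambda$, and $a_N=\max(p,N)$.

### 2.2 Screened Anderson–Rubin-Type Scores

Given fits $(\hat\pi,\hat m,\hat g)$, let $\hat H=Z/\hat\pi-(1-Z)/(1-\hat\pi)$ and

$$
\phi_Y=\hat g_1-\hat g_0+\hat H(Y-\hat g_Z),\qquad \phi_D=\hat m_1-\hat m_0+\hat H(D-\hat m_Z).
$$

Ma's score is $\phi_Y-\theta\phi_D$. We write $\psi_0(\theta)$ for this score at the true nuisance functions, and $\Omega(\theta)$ for its variance.

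We scale the outcome so that conditional LATEs lie in $[-1,1]$. For a set $S$ of covariate values, define

$$
\psi^\pm(\theta)=1_S\,\phi_Y\pm1_{S^c}\,\phi_D-\theta\phi_D. \tag{2.2}
$$

These scores assign the largest and the smallest possible effect to the compliers outside $S$. Apart from second-order estimation error, $E\psi^-(\theta_P)\le0\le E\psi^+(\theta_P)$ for every $S$. A poor choice of $S$ therefore affects only power. The criterion $J(S)$ adds the outcome noise inside $S$ to the slack created outside it.

### 2.3 Inference Procedure

The inputs are a level $\alpha\in(0,1/2)$, a constant $v_0\in(0,1/2)$, and the quantities $\varepsilon$, $q$ and $d_N$ of Section 3. Choose integers $n_0$ with $n_0/N\to0$ and $\sqrt N d_N/n_0\to0$. Let $n_1=\lfloor N/3\rfloor$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The functions $\hat c$ and $\hat v$ are computed from $\hat m$.

**Algorithm 2.1 (screened AR confidence set).**

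*Step 1.* Fit the nuisance functions on the first $n_0$ observations. Let $\hat V$ be the average of $\hat v$ over the next $n_0$. If $\hat V\ge v_0$, set $n=n_0$ and $\hat S=\mathbb R^p$, and go to Step 3.

*Step 2.* Set $n=n_1$ and refit on the first $n$ observations. Let $\mathbb E_2$ denote the average over the next $n$. Choose $\hat S$ to minimize

$$
\hat J(S)=\sqrt{\mathbb E_2[1_S]/N}+\mathbb E_2[\phi_D1_{S^c}]
$$

over the family

$$
\mathcal S=\big\{\{\hat v>\nu\}\cup\{\hat c>\tau\}:\ \nu,\tau\in[-\infty,\infty]\big\}.
$$

*Step 3.* On the remaining $N'=N-2n$ observations, compute the means $\bar\psi^\pm(\theta)$ and standard deviations $\hat\sigma^\pm(\theta)$ of (2.2), with $S=\hat S$. Put

$$
b=\frac{4d_N}{\varepsilon n}+N^{1/q-1}\log N.
$$

*Step 4.* Report

$$
CI=\Big\{\theta\in[-1,1]:\ \bar\psi^-(\theta)\le\frac{z_\alpha\hat\sigma^-(\theta)}{\sqrt{N'}}+b,\quad \bar\psi^+(\theta)\ge-\frac{z_\alpha\hat\sigma^+(\theta)}{\sqrt{N'}}-b\Big\}.
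$$

**Remark 2.1.** Step 2 compares $O(N^2)$ sets. It keeps the outcome of a unit if the unit appears likely to comply, or if its treatment is too variable for $\hat c$ to be trusted. The second threshold is what yields the exponent $1/4$ in (1.1).

## 3 Theory

Let $\mathcal P_N$ be a class of laws. Fix $\varepsilon\in(0,1/2)$, $q\in(2,\infty]$ and $C_0<\infty$. Let $d_N$ satisfy $\log N\le d_N=o(\sqrt N)$.

**Assumption 3.1 (model).** Every $P\in\mathcal P_N$ satisfies the following.

(i) $D=D(Z)$, $Y=Y(D)$, and $(Y(0),Y(1),D(0),D(1))$ is independent of $Z$ given $X$. Moreover, $D(1)\ge D(0)$, $B>0$ and $\varepsilon\le\pi\le1-\varepsilon$.

(ii) $|g_1-g_0|\le c$.

(iii) $\|Y\|_q\le C_0$ and $\operatorname{Var}(Y\mid Z,X)\le C_0$.

We measure first-stage error by the Hellinger distance $h\ge0$, where

$$
h^2=\sum_{z=0,1}\Big[\big(\sqrt{\hat m_z}-\sqrt{m_z}\big)^2+\big(\sqrt{1-\hat m_z}-\sqrt{1-m_z}\big)^2\Big].
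$$

**Assumption 3.2 (learners).** The fits satisfy $0\le\hat m_z\le1$ and $\varepsilon\le\hat\pi\le1-\varepsilon$. For $n\in\{n_0,n_1\}$, the fits from $n$ observations satisfy the following with probability tending to one, uniformly over $\mathcal P_N$.

(i) $\|\hat g_z\|_q\le C_0$ and $\|\hat\pi-\pi\|_2\,(\|\hat g-g\|+\|\hat m-m\|)\le d_N/n$.

(ii) Each of $\|\hat\pi-\pi\|_2^2$, $\|\hat g-g\|^2$ and $E[h^2]$ is at most $d_N/n$.

If the potential outcomes lie in $[0,1]$, Assumption 3.1(ii)–(iii) holds with $q=\infty$ and $C_0=1$.

Assumption 3.1 also holds in Ma's model after rescaling $Y$. In that model $g_1-g_0$ is constant, $m_z=\Lambda(z\beta_{11}+x'\beta_{12})\in(\varepsilon,1-\varepsilon)$, and $\theta_P$ lies in a fixed compact set. Then $c=v\tanh(\beta_{11}/2)$ and $\varepsilon\le v\le1$, so $|g_1-g_0|=|\theta_P|B\le|\theta_P|c/\varepsilon$.

In Ma's model, Hellinger error is bounded by a multiple of $L^2$ error. Assumption 3.2 then asks for the usual Lasso rates on the two subsamples, with $d_N\asymp s\log a_N$ for sparsity $s$. Only part (i) is used for validity, and its rate condition is vacuous when $\pi$ is known.

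**Theorem 3.1 (uniform size).** *Suppose Assumptions 3.1 and 3.2(i) hold.*

*(i) We have* $\displaystyle\limsup_{N\to\infty}\sup_{P\in\mathcal P_N}P(\theta_P\notin CI)\le\alpha$.

*(ii) Suppose Assumption 3.2(ii) also holds. Take $P=P_N\in\mathcal P_N$ and $\theta_N\in[-1,1]$ such that $V\ge2v_0$, $\liminf\Omega(\theta_N)>0$, and $NB^2(\theta_P-\theta_N)^2/\Omega(\theta_N)\to\lambda<\infty$. With probability tending to one, $CI$ excludes $\theta_N$ exactly when the full-sample AR test based on $\psi_0(\theta_N)$ rejects. The probability of exclusion tends to $P(\chi_1^2(\lambda)>z_\alpha^2)$.*

*Proof.* See Appendix B.1.

Ma's cross-fitted statistic approximates the same AR test. If $v_0\le\varepsilon/2$, part (ii) therefore gives our test the exact size and the local power that Ma obtains. Part (i) extends validity to laws where $V$ or $\Omega$ tends to zero.

**Remark 3.1.** The AR test needs a lower bound on $\Omega$, and such a bound does not follow from one on $\operatorname{Var}(Y\mid Z,X)$. Take $\pi=1/2$, no covariates, and three equally likely compliance types. Let $Y(0)=0$, and let $Y(1)\sim\text{Bernoulli}(1-N^{-2})$ independently of type. With probability at least $1-1/N$, every observation has $\psi_0(\theta_P)=2N^{-2}(2Z-1)D$. The AR test with known nuisance functions then rejects the true value with probability tending to one. The allowance $b$ prevents this failure.

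For the next result, put $r_N=(d_N+N^{1/q}\log N)/N$. Symbols $O_P$ are uniform over $\mathcal P_N$, and the empty set has diameter zero.

**Theorem 3.2 (length).** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) We have* $\operatorname{diam}(CI)=O_P\big(\omega_{d_N}(P)+r_N/B\big)$.

*(ii) Fix $L\ge1$. Suppose that each $P\in\mathcal P_N$ satisfies*

$$
tv/L\le c\le tv\quad\text{for some }t=t_P\in(0,1]. \tag{3.1}
$$

*Then* $\operatorname{diam}(CI)=O_P\big(\omega_0(P)+r_N/B\big)$.

*Proof.* See Appendix B.2.

Condition (3.1) holds with $L=1$ for Ma's logit first stage, whatever the size of its coefficients. It also holds under one-sided noncompliance, where $v=c$. The algorithm uses neither $t$ nor $L$.

We give two lower bounds. The first applies at a single law. Call $P$ a *bounded LATE law* if it satisfies Assumption 3.1(i) with potential outcomes in $[0,1]$. Let $\mathcal N(P)$ be the set of bounded LATE laws $Q$ that give $(Z,X)$ the same distribution as $P$ and whose observed-data laws satisfy $\chi^2(Q\|P)\le1/N$.

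Call $P$ *$\eta$-nondegenerate* if the conditional law of each potential outcome, given $X$ and the compliance type, is at least $\eta(\mu_0+\mu_1)$ as a measure. Here $\mu_0,\mu_1$ are probability measures on $[0,1]$, and the mean of $\mu_1$ exceeds that of $\mu_0$ by at least $\eta$. Binary outcomes with conditional means in $[\eta,1-\eta]$ qualify.

The second bound concerns the sparse model $\mathcal M_N$. It consists of the bounded LATE laws with $X_1=1$, $\max_jE[X_j^2]\le1$, and

$$
\pi=\Lambda(x'\beta),\qquad m_z=\Lambda(x'\beta_z),\qquad g_z=x'\xi_z+m_z(x)\,x'\xi. \tag{3.2}
$$

Each coefficient vector has at most $s$ nonzero entries, all bounded by $a_N$ in absolute value. These functional forms extend Ma's by allowing interactions with the instrument and with the first stage. Lemma A.4 gives learners that satisfy Assumption 3.2 on $\mathcal M_N$ with $d_N\asymp s\log a_N$, without eigenvalue conditions.

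Let $\mathcal M_N(\bar B,\bar U,\bar K)$ be the subclass with $B\ge\bar B$, $U\le\bar U$ and $K\le\bar K$.

**Theorem 3.3 (lower bounds).**

*(i) Let $P$ be an $\eta$-nondegenerate bounded LATE law. If a confidence set $\mathcal C$ has coverage at least $1-\alpha$ on $\mathcal N(P)$, then for every $\gamma\in(0,1]$,*

$$
P\big(\operatorname{diam}(\mathcal C)\ge\gamma\eta^2\omega_0(P)/16\big)\ge1-2\alpha-\gamma.
$$

*(ii) Let $s\ge4$, $p\ge\max(N,s^3)$ and $d=s\log p$. Take any sequences with $1/N\le\bar B\le1/4$ and $\min(\bar U,\bar K)\ge4\sqrt{\bar B/N}$. If $\mathcal C$ has uniform asymptotic coverage at least $1-\alpha$ on $\mathcal M_N$, then for every $\gamma\in(0,1/16]$,*

$$
\liminf_{N\to\infty}\ \sup_{P\in\mathcal M_N(\bar B,\bar U,\bar K)}P\big(\operatorname{diam}(\mathcal C)\ge\gamma\,\omega_d(\bar B,\bar U,\bar K)/12\big)\ge1-2\alpha-6\gamma.
$$

*Proof.* See Appendices B.3 and B.4.

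Apart from the factor four, the restriction on $\bar U$ and $\bar K$ excludes nothing. By (2.1) and Lemma A.1, every law with $NB\ge1$ has $\min(U,K)\ge\sqrt{B/N}$.

**Corollary 3.1 (optimal length).**

*(i) In the setting of Theorem 3.3(ii), suppose $d=o(\sqrt N)$ and $N\bar B\ge d^{3/2}$. Among sets uniformly valid on $\mathcal M_N$, the smallest worst-case diameter over $\mathcal M_N(\bar B,\bar U,\bar K)$ has order $\omega_d(\bar B,\bar U,\bar K)$ in probability. Algorithm 2.1 attains it for all such $(\bar B,\bar U,\bar K)$ simultaneously.*

*(ii) Under the conditions of Theorem 3.2(ii), with $q=\infty$, consider any sequence of $\eta$-nondegenerate bounded LATE laws in $\mathcal P_N$ with $\eta$ fixed and $NV\ge d_N^2$. Algorithm 2.1, run with $2d_N$ in place of $d_N$, is uniformly asymptotically valid on $\mathcal N(P)$. Its diameter has the optimal order $\omega_0(P)$.*

*Proof.* See Appendix B.5.

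## 4 Illustrations

**Covariates that nearly determine treatment.** Let $X_2$ be uniform on $[-1,1]$, let $\pi=1/2$, and let $m_z(x)=\Lambda(z+N^\rho x_2)$ with $0<\rho<1$. Let $Y(0)$ and $Y(1)$ be Bernoulli with means $1/4$ and $3/4$, independent of everything else. Then $B\asymp V\asymp N^{-\rho}$. The set $\{|x_2|\le N^{-\rho}\log N\}$ shows that $K\lesssim\sqrt{B\log N/N}$. Theorem 3.2(ii) gives

$$
\operatorname{diam}(CI)=O_P\Big(\sqrt{\log N/N^{1-\rho}}+d_N/N^{1-\rho}\Big).
$$

If $d_N$ is polylogarithmic, this tends to zero for every $\rho<1$. For $\rho>1/2$, the power of the AR test tends to $\alpha$ against every value in $[-1,1]$.

**Diffuse compliers.** Let $m_0=0$ and $m_1=B$, with $1/N\ll B=O(N^{-1/2})$ and nondegenerate outcomes. Then $K=\min(B,N^{-1/2})$, and Theorem 3.3(i) shows that no uniformly valid set shrinks. Ma's concentration parameter $NB^2/E[\operatorname{Var}(D\mid Z,X)]$ has order $NB$ both here and in the first example. It cannot distinguish the two cases, whereas $\omega_0$ does.

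**Compliers masked by always-takers.** Let $\bar U=\bar K=4\sqrt{\bar B/N}$ and $d^{3/2}/N\le\bar B\le d^{-1/2}$. By (B.1), a researcher who is told a near-optimal set $S$ obtains length of order $(N\bar B)^{-1/2}+d/(N\bar B)$. Without that information, the minimax length is of order $d^{1/4}(N\bar B)^{-1/2}$. When $N\bar B\ge d^2$, learning $S$ thus costs a factor of order $d^{1/4}$. In particular, (3.1) cannot be dropped from Theorem 3.2(ii).

## 5 Conclusion

The screened AR test is uniformly valid on a larger class than the orthogonalized AR test. Its confidence set attains the optimal rate (1.1) under the conditions of Corollary 3.1.

Several questions remain. We have not optimized constants or studied finite-sample performance. We do not know whether the remainder $r_N/B$ is necessary when it exceeds $\omega_d$. The procedure needs an upper bound $d_N$ on the complexity of the nuisance functions. Finally, the learners of Lemma A.4 search over supports, and we do not claim that the Lasso attains their rate when treatment probabilities approach zero or one.

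## Appendix A. Useful Lemmas

For measurable $f:\mathbb R^p\to[0,1]$ and $M>0$, let

$$
K_M(f)=\inf_S\big\{\sqrt{P(S)/M}+E[f1_{S^c}]\big\},
$$

so that $K=K_N(c)$.

**Lemma A.1.**

*(i) If $0\le\delta\le f$ and $E\delta^2\le1/M$, then $E\delta\le K_M(f)$.*

*(ii) If $Ef^2\le1/M$, then $K_M(f)=Ef$. Otherwise, let $t>0$ solve $E(f\wedge t)^2=1/M$. Then*

$$
1/(Mt)\le E(f\wedge t)\le K_M(f)\le2E(f\wedge t).
$$

*(iii) $K\ge\min(B,\sqrt{B/N})$.*

*Proof.* For any $S$, the Cauchy–Schwarz inequality gives $E\delta\le\sqrt{P(S)/M}+E[f1_{S^c}]$. This proves (i).

The first case of (ii) follows by taking $\delta=f$ and $S=\emptyset$. In the second case, $1/M\le tE(f\wedge t)$, and (i) applies to $f\wedge t$. For $S=\{f>t\}$, Markov's inequality gives $\sqrt{P(S)/M}\le1/(Mt)$. Also $E[f1_{S^c}]\le E(f\wedge t)$. This proves (ii).

For (iii), apply (i) with $\delta=c\min\{1,(NB)^{-1/2}\}$. ∎

The next lemma shows how errors in a score affect thresholding. Errors in $L^2$ multiply $K_N$, while errors in $L^1$ add to it.

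**Lemma A.2.** *Let $\Gamma\ge1$, and let $e_1,e_2\ge0$ be functions with $Ee_1^2\le\Gamma^2/N$. Suppose that*

$$
f/2-e_1-e_2\le\tilde f\le2f+e_1+e_2\quad\text{on a set }G.
$$

*Then there is $\tau\in(0,\infty]$ such that $S=G^c\cup\{\tilde f>\tau\}$ satisfies*

$$
\sqrt{P(S)/N}+E[f1_{S^c}]\le\sqrt{P(G^c)/N}+C\{\Gamma K_N(f)+Ee_2\},
$$

*where $C$ is an absolute constant.*

*Proof.* Put $M=N/\Gamma^2$ and $k=K_M(f)$, so $k\le\Gamma K_N(f)$. If $Ef^2\le1/M$, then $Ef=k$ and $\tau=\infty$ works. Otherwise take $t$ from Lemma A.1(ii) and set $\tau=t/4$.

On $S^c\cap\{f>t\}$ we have $f\le4e_1+4e_2$. So either $f\le8e_2$, or $f\le8e_1$ and hence $f\le f^2/t\le64e_1^2/t$. It follows that

$$
E[f1_{S^c}]\le E(f\wedge t)+\frac{64}{Mt}+8Ee_2\le65k+8Ee_2.
$$

On $G\cap S$, one of $2f$, $e_1$, $e_2$ exceeds $t/12$. Markov's inequality, applied to $(f\wedge t)^2$, $e_1^2$ and $e_2$, gives

$$
\frac{P(G\cap S)}N\le\frac1M\Big(\frac{576+144}{Mt^2}+\frac{12Ee_2}t\Big)\le720k^2+12k\,Ee_2.
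$$

Take square roots and add the two bounds. ∎

**Lemma A.3.** *Under Assumption 3.1, the following hold for every set $S$ and all fits with $0\le\hat m_z\le1$ and $\varepsilon\le\hat\pi\le1-\varepsilon$.*

*(i) $|E[1_S\phi_Y]-E[1_S(g_1-g_0)]|\le\varepsilon^{-1}\|\hat\pi-\pi\|_2\|\hat g-g\|$. The same holds with $(D,m)$ in place of $(Y,g)$.*

*(ii) $E[1_S\phi_Y^2]\lesssim P(S)+\|\hat g-g\|^2$ and $E\phi_D^2\lesssim V+Eh^2$.*

*(iii) Pointwise, $|\sqrt{\hat v}-\sqrt v|\le\sqrt2\,h$ and $|\hat c-c|\le3\sqrt{\hat v}\,h+h^2$.*

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality and the identity

$$
E[\phi_Y\mid X]-(g_1-g_0)=(\hat\pi-\pi)\Big(\frac{\hat g_1-g_1}{\hat\pi}+\frac{\hat g_0-g_0}{1-\hat\pi}\Big).
$$

For (ii), note that

$$
|\phi_Y|\le|g_1-g_0|+\varepsilon^{-1}\Big(|Y-g_Z|+\sum_z|\hat g_z-g_z|\Big).
$$

Assumption 3.1 gives the first bound. The same inequality for $\phi_D$ gives the second, because $c^2\le v$, $m_z(1-m_z)\le v$ and $|\hat m_z-m_z|\le2h$.

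For (iii), $\sqrt v$ is the Euclidean norm of $(\sqrt{m_1}\sqrt{1-m_0},\ \sqrt{m_0}\sqrt{1-m_1})$. When $m$ is replaced by $\hat m$, each coordinate changes by at most the sum of the changes in its two factors. This gives the first bound.

Next let $\hat u_z=\min(\hat m_z,1-\hat m_z)$, so that $\hat u_z\le\hat v$. Let $u_z$ be the corresponding one of $m_z$ and $1-m_z$. Then

$$
|\hat m_z-m_z|=|\hat u_z-u_z|\le2\sqrt{\hat v}\,\big|\sqrt{\hat u_z}-\sqrt{u_z}\big|+\big(\sqrt{\hat u_z}-\sqrt{u_z}\big)^2.
$$

Summing over $z$ gives the second bound. ∎

The last lemma is a standard sieve likelihood argument (compare Wong and Shen, 1995).

**Lemma A.4.** *There are learners that satisfy Assumption 3.2 on $\mathcal M_N$ with $q=\infty$, $C_0=1$ and $d_N=Cs\log a_N$. The constant $C$ depends only on $\varepsilon$.*

*Proof.* Let $T$ be one of $Z,D,Y$, and let $f_0$ be the corresponding regression function $\pi$, $m_Z$ or $g_Z$. By Markov's inequality, all sampled covariates satisfy $\|x\|_\infty\le a_N^2$ with probability at least $1-N^{-2}$.

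On that set, the functions in (3.2) are Lipschitz in their coefficients, with a constant polynomial in $a_N$. Place the coefficients on a grid and clip the functions to $[0,1]$. This yields a $1/N$-net in supremum norm with log-cardinality $O(s\log a_N)$. Replace each element $f$ by $(f+1/N)/(1+2/N)$, and call the resulting class $\mathcal F$.

Let $\hat f\in\mathcal F$ maximize the Bernoulli quasi-likelihood. Equivalently, $\hat f$ maximizes

$$
\ell(f)=\prod_{i\le n}\Big(\frac{f_i}{f_{0i}}\Big)^{T_i/2}\Big(\frac{1-f_i}{1-f_{0i}}\Big)^{(1-T_i)/2},
$$

where a factor with exponent zero equals one. On the event above, the element approximating $f_0$ has $\ell\ge(1+2/N)^{-n/2}\ge e^{-1}$.

Put $H^2(f)=E[(\sqrt f-\sqrt{f_0})^2+(\sqrt{1-f}-\sqrt{1-f_0})^2]$. The inequality $x^Ty^{1-T}\le Tx+(1-T)y$ gives $E\ell(f)\le\{1-H^2(f)/2\}^n$. Hence

$$
P\{H^2(\hat f)>u\}\le e|\mathcal F|e^{-nu/2}+N^{-2}.
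$$

Take $u$ to be a large multiple of $s\log a_N/n$. Squared $L^2$ error is at most $4H^2$. Overlap converts averages over $Z$ into sums over $z$ at the cost of a factor $1/\varepsilon$. Clipping $\hat\pi$ to $[\varepsilon,1-\varepsilon]$ does not increase its error. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 3.1

**Step 1.** Consider any sequence of i.i.d. samples $\xi_1,\dots,\xi_{N'}$ with $N/3\le N'\le N$, $\|\xi\|_q=O(1)$ and $E\xi\le b/2$, where $b\ge N^{1/q-1}\log N$. We claim that

$$
\limsup P\big(\bar\xi>z_\alpha\hat\sigma/\sqrt{N'}+b\big)\le\alpha/2.
$$

Let $\sigma^2=\operatorname{Var}\xi$. By passing to subsequences, we may assume that $\sigma/(b\sqrt{N'})$ either tends to zero or is bounded away from zero.

In the first case, Chebyshev's inequality bounds the probability by $4\sigma^2/(N'b^2)\to0$.

In the second case, $\sigma\sqrt{N'}\gtrsim N^{1/q}\log N$. For $q<\infty$, the Lyapunov ratio $N'E|\xi-E\xi|^q/(\sigma\sqrt{N'})^q$ tends to zero. For $q=\infty$, the summands are bounded and $\sigma\sqrt{N'}\to\infty$. Lindeberg's condition holds either way. Therefore $\sqrt{N'}(\bar\xi-E\xi)/\sigma$ is asymptotically standard normal, and $\hat\sigma/\sigma\to1$ in probability.

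This proves the claim. Because the sequence was arbitrary, the bound is uniform.

**Step 2.** For large $N$ we have $2n_0\le n_1$. The index $2n$ is a stopping time, and the fits and $\hat S$ depend only on the first $2n$ observations. Conditionally on these, the remaining observations are i.i.d. from $P$.

On the event in Assumption 3.2(i), the norms $\|\psi^\pm(\theta)\|_q$ are uniformly bounded. Lemma A.3(i) gives, for $|\theta|\le1$,

$$
\Big|E\psi^\pm(\theta)-B(\theta_P-\theta)\mp E\big[1_{\hat S^c}\{c\mp(g_1-g_0)\}\big]\Big|\le\frac{2d_N}{\varepsilon n}\le\frac b2.
$$

By Assumption 3.1(ii), the last expectation lies between $0$ and $2E[c1_{\hat S^c}]$. Step 1 therefore applies to $\psi^-(\theta_P)$ and to $-\psi^+(\theta_P)$. This proves (i).

**Step 3.** Under Assumption 3.2(ii), $\hat V-V=o_P(1)$ uniformly, since $|\hat v-v|\le\sum_z|\hat m_z-m_z|$ and $n_0\to\infty$. If $V\ge2v_0$, then with probability tending to one $n=n_0$ and $\psi^+=\psi^-=:\psi$.

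On this event $b=o(N^{-1/2})$, and $|E(\psi-\psi_0)|\le b/2$. The conditional variance bound gives

$$
\|\psi-\psi_0\|_2\lesssim\|\hat\pi-\pi\|_2+\|\hat g-g\|+\|\hat m-m\|=o_P(1).
$$

Since $N'/N\to1$ and $\sqrt N\,E\psi_0(\theta_N)=O(1)$, it follows that

$$
\sqrt{N'}\,\bar\psi(\theta_N)=N^{-1/2}\sum_{i\le N}\psi_{0i}(\theta_N)+o_P(1).
$$

Both sample variances equal $\Omega(\theta_N)+o_P(1)$, because $\psi_0$ has a bounded $q$th moment with $q>2$. The two studentized statistics thus differ by $o_P(1)$, and their squares converge in law to $\chi_1^2(\lambda)$. This limit is continuous, which proves (ii). ∎

### B.2 Proof of Theorem 3.2

We work on the events of Assumption 3.2, write $d=d_N$, and take $N$ large enough that $n_1\ge N/4$.

**Step 1: the length for a given set.** Each $\psi^\pm(\theta)$ is a linear combination of $1_{\hat S}\phi_Y$, $1_{\hat S^c}\phi_D$ and $\phi_D$, with coefficients in $[-1,1]$. Apply Lemma A.3(ii) and the inequalities of Chebyshev and Markov to these three variables. This gives

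$$
\sup_{|\theta|\le1}\Big\{|\bar\psi^\pm(\theta)-E\psi^\pm(\theta)|+\frac{\hat\sigma^\pm(\theta)}{\sqrt{N'}}\Big\}=O_P\Big(\sqrt{\frac{P(\hat S)+V+d/n}N}\Big).
$$

Combine this with the inequalities defining $CI$ and the display in Step 2 of Appendix B.1. Since $\sqrt{d/(nN)}\le b$, we obtain

$$
B\sup_{\theta\in CI}|\theta-\theta_P|=O_P\big(J(\hat S)+U+b\big). \tag{B.1}
$$

If $n=n_0$, the right side is $O_P(N^{-1/2})$. Outside an event of vanishing probability, $n=n_0$ implies $V\ge v_0/2$, and so $N^{-1/2}\lesssim U$. Since $\operatorname{diam}(CI)\le2$, both assertions hold in this case.

From now on $n=n_1$, so that $b\lesssim r_N$.

**Step 2: selection of the set.** Condition on the first $n$ observations. We use the following maximal inequality. If $\mathcal A$ is a pointwise measurable VC class of sets and $F\in L^2(P)$, then

$$
E\sup_{A\in\mathcal A}\big|(\mathbb E_2-E)[F1_A]\big|\le C\|F\|_2/\sqrt n,
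$$

where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1).

The complements of the sets in $\mathcal S$ are lower quadrants in $(\hat v,\hat c)$, so they form such a class. Together with Lemma A.3(i)–(ii), the inequality yields

$$
\Delta:=\sup_{S\in\mathcal S}\big|\mathbb E_2[\phi_D1_{S^c}]-E[c1_{S^c}]\big|=O_P(U+r_N).
$$

Next consider either of the nested families $\{\hat v>\nu\}$ and $\{\hat c>\tau\}$. For $2^j\le n$, let $A_j$ be the intersection of the members with probability at least $2^j/n$. Then $P(A_j)\ge2^j/n$. By Chebyshev's inequality, the event $\mathbb E_21_{A_j}<P(A_j)/2$ has probability at most $4\cdot2^{-j}$.

Sum over $j\ge j_0$. With probability at least $1-8\cdot2^{-j_0}$, every member $A$ satisfies $P(A)\le4\mathbb E_21_A+2^{j_0}/n$. Each $S\in\mathcal S$ is a union of two such members, so

$$
P(S)\le8\,\mathbb E_21_S+O_P(1/N)\quad\text{uniformly over }\mathcal S.
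$$

For any fixed $S^*\in\mathcal S$, it follows that

$$
J(\hat S)\le3\hat J(\hat S)+3\Delta+O_P(1/N)\le3\hat J(S^*)+3\Delta+O_P(1/N).
$$

Markov's inequality gives $\hat J(S^*)\le O_P(J(S^*))+\Delta$. Hence

$$
J(\hat S)=O_P\Big(\inf_{\mathcal S}J+U+r_N\Big). \tag{B.2}
$$

**Step 3: a general first stage.** The family $\mathcal S$ contains $\mathbb R^p$, so $\inf_{\mathcal S}J\le N^{-1/2}$.

Now fix $\nu\in[1/d,1]$. By Lemma A.3(iii), Lemma A.2 applies with

$$
f=c,\quad\tilde f=\hat c,\quad G=\{\hat v\le\nu\},\quad e_1=3\sqrt\nu\,h,\quad e_2=h^2,\quad\Gamma=6\sqrt{\nu d}.
$$

Here we used $Eh^2\le4d/N$. Since $\hat v\le2v+4h^2$, we also have $P(G^c)\le(2V+16d/N)/\nu$. Therefore

$$
\inf_{\mathcal S}J\lesssim U/\sqrt\nu+K\sqrt{\nu d}+d/N.
$$

Choose $\nu$ as the point of $[1/d,1]$ nearest to $U/(K\sqrt d)$. If this ratio lies in the interval, the first two terms both equal $d^{1/4}\sqrt{UK}$. If it lies below the interval, they sum to at most $2K$. If it lies above, they sum to at most $2U$.

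Together with (B.1), (B.2), $U\le N^{-1/2}$ and $\operatorname{diam}(CI)\le2$, this proves (i).

**Step 4: a first stage satisfying (3.1).** Lemma A.3(iii) gives $v/2-2h^2\le\hat v\le2v+4h^2$. Apply Lemma A.2 with

$$
f=tv,\quad\tilde f=t\hat v,\quad G=\mathbb R^p,\quad e_1=0,\quad e_2=4h^2,\quad\Gamma=1.
$$

The resulting set belongs to $\mathcal S$. Since $c\le f\le Lc$, we obtain $\inf_{\mathcal S}J\lesssim LK+d/N$. This proves (ii). ∎

### B.3 Proof of Theorem 3.3(i)

We use two standard facts. First, if $\chi^2(Q\|P)\le x^2/N$ with $0\le x\le1$, then

$$
\mathrm{TV}(P^N,Q^N)\le\tfrac12\sqrt{e^{x^2}-1}\le x. \tag{B.3}
$$

Second, suppose $\mathcal C$ has coverage $1-\alpha$ at both laws. Then, under $P$, it contains both LATEs with probability at least $1-2\alpha-\mathrm{TV}(P^N,Q^N)$.

It therefore suffices to find $Q\in\mathcal N(P)$ with $\chi^2(Q\|P)\le\gamma^2/N$ and $|\theta_Q-\theta_P|\ge\gamma\eta^2\omega_0(P)/16$.

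We keep the law of $(Z,X)$ fixed. Given $X$, the observed law is determined by four sub-probability measures: those of $Y(1)$ for always-takers, of $Y(0)$ for never-takers, and of $Y(1)$ and $Y(0)$ for compliers. Any nonnegative choice defines a LATE law, provided the last two have equal mass and the three type probabilities sum to one.

**Step 1: changing complier outcomes.** By Lemma A.1(ii), there is $0\le\delta\le c$ with $E\delta^2\le1/N$ and $E\delta\ge K/2$. Where $m_1\ge1/2$, add $\frac12\gamma\eta\delta(\mu_1-\mu_0)$ to the compliers' measure of $Y(1)$. Elsewhere, subtract it from their measure of $Y(0)$. Nondegeneracy keeps both measures nonnegative.

At each $x$, only one cell changes, namely $(Z,D)=(1,1)$ or $(0,0)$ respectively. Given $(Z,X)$, the original measure of that cell is at least $\frac12\eta(\mu_0+\mu_1)$. Since $\int(d\mu_1-d\mu_0)^2/(d\mu_0+d\mu_1)\le2$, we obtain $\chi^2\le\gamma^2\eta E\delta^2\le\gamma^2/N$.

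The complier share is unchanged, and the LATE increases by at least $\gamma\eta^2K/(4B)$.

**Step 2: creating compliers.** Let $w=m_0(1-m_1)$ and $V_0=Ew$. Suppose $NV_0>1$, and put $t=\gamma/\sqrt{NV_0}$. For $j\in\{0,1\}$, remove $t\eta w\mu_j$ from the always-takers' measure. Add compliers of the same mass, with $Y(1)\sim\mu_j$ and $Y(0)\sim\mu_{1-j}$.

The law given $Z=1$ is unchanged. With the convention $0/0=0$,

$$
\chi^2\le E\Big[\frac{(t\eta w)^2}{\eta m_0}+\frac{(t\eta w)^2}{\eta(1-m_1)}\Big]\le t^2\eta V_0\le\gamma^2/N.
$$

The added complier mass is $u=\gamma\eta\sqrt{V_0/N}$. The two new LATEs differ by at least $2\eta u/(B+u)$. One of them therefore differs from $\theta_P$ by at least

$$
\tfrac12\gamma\eta^2\min\big\{1,\sqrt{V_0/N}/B\big\}.
$$

**Step 3: conclusion.** If $NB\le1$, then $K=B$ and Step 1 suffices. Otherwise $K\ge\sqrt{B/N}\ge1/N$. Since $V=B+2V_0$, we have

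$$
U+K\le4\max\big(K,\sqrt{V_0/N}\big).
$$

If the maximum equals $K$, use Step 1. If not, then $NV_0>1$ and Step 2 applies. ∎

### B.4 Proof of Theorem 3.3(ii)

We drop the bars from $\bar B,\bar U,\bar K$, and write $B(P),U(P),K(P),V(P)$ for the values at a law. Put

$$
R=\min\big\{B,\ N^{-1/2},\ \max(U,K,d^{1/4}\sqrt{UK})\big\}.
$$

Then $R\ge1/N$ and $R/B\ge\omega_d(B,U,K)/3$.

The construction places compliers of mass $\gamma R$ on a small unknown set. The data cannot distinguish this from a diffuse placement. Under a diffuse placement, the data cannot reveal the outcomes of those compliers.

**Step 1: construction.** Define

$$
w=\frac{NR^2}4,\qquad a=\frac14\min\Big(1,\frac{U^2}{R^2}\Big),\qquad\varphi=\min\Big(1,\frac{K^2}{R^2}\Big),\qquad\bar c=\frac{\gamma R}w.
$$

Because $NR^2\ge R$ and $NK^2\ge B\ge R$, we have

$$
w\le\frac14,\qquad\frac{\bar c}\varphi=\frac{4\gamma R}{N\min(R,K)^2}\le\frac14,\qquad w\bar c^{\,2}=\frac{4\gamma^2}N. \tag{B.4}
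$$

A unit lies in a region $\mathsf A$ with probability $2B$, in a region $\mathsf H$ with probability $w$, and otherwise in neither. Split $\mathsf H$ into $s'=s-3$ blocks of equal probability. Let $T=\lfloor(p-3)/s'\rfloor$. Give each unit independent Bernoulli$(\varphi)$ marks $\epsilon_1,\dots,\epsilon_T$, independent of its region and block.

The covariates are $1$, $1_{\mathsf A}$, $1_{\mathsf H}$, and the products $1\{\text{block }j\}\epsilon_k$ for $j\le s'$ and $k\le T$. Any remaining coordinates are zero. We also reveal the block label and all marks to the statistician, which can only make inference easier. Set $\pi=1/2$.

The type probabilities are as follows, with never-takers making up the rest.

| Region | Always-takers | Compliers |
|---|---|---|
| $\mathsf A$ | $1/4$ | $1/2$ |
| $\mathsf H$ | $a$ | $c(x)$ |
| neither | $B$ | $0$ |

All potential outcomes are independent Bernoulli$(1/2)$ unless stated otherwise. We use four kinds of law.

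- $P_\emptyset$ has $c=0$ on $\mathsf H$.
- $P_*$ has $c=\bar c$ on $\mathsf H$.
- $P_\iota$, for $\iota\in\{1,\dots,T\}^{s'}$, has $c=(\bar c/\varphi)\epsilon_{\iota_j}$ on block $j$.
- $Q$ equals $P_*$, except that compliers in $\mathsf H$ have $Y(0)=0$.

**Step 2: membership in the classes.** Under each law, $m_z$ takes values in $[1/(4N),3/4]$. Its logit is a linear combination of the first three covariates and at most $s'$ others, with coefficients $O(\log N)$. Each $g_z$ is linear in $1$ and $1_{\mathsf H}$. So all these laws belong to $\mathcal M_N$ for large $N$.

Let $P$ be $P_\emptyset$ or any $P_\iota$. Then $B\le B(P)\le B+\gamma R\le2B$. By (2.1),

$$
V(P)\le2B+2(B/8+B+wa)\le NU^2,
$$

since both $B$ and $wa$ are at most $NU^2/16$. Taking $S=\{c>0\}$ gives

$$
K(P)\le\sqrt{(2B+w\varphi)/N}\le K.
$$

Thus $P\in\mathcal M_N(B,U,K)$. Moreover,

$$
\theta_P=0,\qquad\theta_Q=\frac{\gamma R}{2(B+\gamma R)}\ge\frac{\gamma\,\omega_d(B,U,K)}{12}. \tag{B.5}
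$$

**Step 3: $Q$ is close to $P_*$.** The two laws differ only on $\mathsf H\cap\{Z=0,D=0\}$. There, each of the two outcome probabilities $(1-a)/2$ changes by $\bar c/2$. Hence

$$
\chi^2(Q\|P_*)=\frac{w\bar c^{\,2}}{2(1-a)}\le\frac{4\gamma^2}N.
$$

By (B.3), $\mathrm{TV}(Q^N,P_*^N)\le2\gamma$.

**Step 4: $P_*$ is close to a mixture over the subclass.** Let $\bar m=a+\bar c$. Then $\bar m\le1/2$, so $\bar m(1-\bar m)\ge a/2$.

First suppose $R\le U$. Then $a=1/4$, and

$$
\chi^2(P_\emptyset\|P_*)=\frac{w\bar c^{\,2}}{2\bar m(1-\bar m)}\le\frac{16\gamma^2}N.
$$

In this case put $\Pi=P_\emptyset^N$, so that $\mathrm{TV}(\Pi,P_*^N)\le4\gamma$.

Now suppose $R>U$. Let $\Pi$ be the uniform mixture of the laws $P_\iota^N$. If $R\le K$, then $\varphi=1$ and $\Pi=P_*^N$.

It remains to treat $R>\max(U,K)$. Then $R\le d^{1/4}\sqrt{UK}$, and hence

$$
\frac1{\varphi a}=\frac{4R^4}{U^2K^2}\le4d.
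$$

The one-observation likelihood ratio of $P_\iota$ with respect to $P_*$ is

$$
\ell_\iota=1+\sum_{j\le s'}1\{\text{block }j\}\,Z\,\bar c\Big(\frac{\epsilon_{\iota_j}}\varphi-1\Big)\frac{D-\bar m}{\bar m(1-\bar m)}.
$$

The blocks are disjoint and the marks are independent. Therefore

$$
E_*[\ell_\iota\ell_{\iota'}]=1+\zeta\,\#\{j:\iota_j=\iota'_j\},\qquad\zeta=\frac{w\bar c^{\,2}(1-\varphi)}{2s'\varphi\,\bar m(1-\bar m)}.
$$

By (B.4), $s'\ge s/4$ and $\gamma\le1/16$,

$$
N\zeta\le\frac{4\gamma^2}{s'\varphi a}\le\frac{16\gamma^2d}{s'}\le\frac14\log p.
$$

For independent uniform $\iota$ and $\iota'$, the number of matches is Binomial$(s',1/T)$. For large $N$ we have $T\ge p/(2s)$. Since $s^3\le p$,

$$
1+\chi^2(\Pi\|P_*^N)\le\big(1+e^{N\zeta}/T\big)^{s'}\le\exp\big(2s^2p^{-3/4}\big)\le\exp\big(2p^{-1/12}\big)\to1.
$$

**Step 5: conclusion.** In every case, $\mathrm{TV}(\Pi,Q^N)\le6\gamma+o(1)$. Under $\Pi$, the set $\mathcal C$ therefore contains both $0$ and $\theta_Q$ with probability at least $1-2\alpha-6\gamma-o(1)$. The same bound holds under at least one component of $\Pi$. The result follows from (B.5). ∎

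### B.5 Proof of Corollary 3.1

For (i), use the learners of Lemma A.4, so that $d_N\asymp d$ and $r_N\asymp d/N$. The condition $N\bar B\ge d^{3/2}$ gives

$$
d/N\le d^{1/4}\sqrt{\bar B/N}\le d^{1/4}\sqrt{\bar U\bar K}.
$$

Also $d/N\le\min(\bar B,N^{-1/2})$ for large $N$. Hence $r_N/\bar B\lesssim\omega_d(\bar B,\bar U,\bar K)$. The function $\omega_d$ is nonincreasing in $B$ and nondecreasing in $U$ and $K$. Theorems 3.1, 3.2(i) and 3.3(ii) now give the claim.

For (ii), the condition $NV\ge d_N^2$ gives $r_N\lesssim U$. Since $\operatorname{diam}(CI)\le2$, Theorem 3.2(ii) yields the rate $\omega_0(P)$. Theorem 3.3(i), applied with level $\alpha+o(1)$, shows that this rate cannot be improved.

It remains to check validity on $\mathcal N(P)$. For $Q\in\mathcal N(P)$ and any event $A$, the Cauchy–Schwarz inequality gives $Q^N(A)\le\{eP^N(A)\}^{1/2}$. The events in Assumption 3.2 therefore have $Q$-probability tending to one.

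The propensity score and the covariate law are the same under $P$ and $Q$. The functions $g$ and $m$ change by $O(N^{-1/2})$ in norm. The product in Assumption 3.2(i) thus increases by $O(\sqrt{d_N/(nN)})=o(d_N/n)$. That assumption holds on $\mathcal N(P)$ with $2d_N$ in place of $d_N$, and Theorem 3.1(i) applies. ∎

## References

Abadie, A., J. Gu and S. Shen (2024). Instrumental variable estimation with first-stage heterogeneity. *Journal of Econometrics* 240.

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

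Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Coussens, S. and J. Spiess (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Hazard, Y. and S. Löwe. Improving LATE estimation in experiments with imperfect compliance. Working paper.

Holmstedt, T. (1970). Interpolation of quasi-normed spaces. *Mathematica Scandinavica* 26.

Huntington-Klein, N. (2020). Instruments with heterogeneous effects: bias, monotonicity, and localness. *Journal of Causal Inference* 8.

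Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Ingster, Y. I., A. B. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* 4.

Joffe, M. M. and C. Brensinger (2003). Weighting in instrumental variables and G-estimation. *Statistics in Medicine* 22.

Kennedy, E. H., S. Balakrishnan and M. G'Sell (2020). Sharp instruments for classifying compliers and generalizing causal effects. *Annals of Statistics* 48.

Liu, L., X. Wang and Y. Wang (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Ma, Y. (2023). Identification-robust inference for the LATE with high-dimensional covariates. arXiv:2302.09756.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

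Meng, A. (2026). Weak-instrument inference and model diagnostics in double machine learning for linear instrumental variable models. arXiv:2611.10863.

Smucler, E., L. Lanni and D. Masip (2025). A note on the properties of the confidence set for the local average treatment effect obtained by inverting the score test. arXiv:2506.10449.

Smucler, E., J. M. Robins and A. Rotnitzky (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.

Susmann, H., A. McClean and I. Díaz (2025). Non-overlap average treatment effect bounds. arXiv:2509.20206.

Tan, Z. (2006). Regression and weighting methods for causal inference using instrumental variables. *Journal of the American Statistical Association* 101.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Y. and R. D. Shah (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

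Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.

Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
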